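\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ns}{\mathcal N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact registration of finitely smooth rolled Gaussian processes from a single curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a random curve is drawn on a sphere and all record of its timing is lost. We show that the drawing alone can determine the timing, the mean of the population it came from, and the Euclidean path that generated it. The setting is a rolled Gaussian process on a complete real-analytic manifold of dimension at least two. The covariance is of Mat\'ern type with finite order $\nu>1$, and the mean and local scale matrix are smoother than the sample paths. One realization is observed after an arbitrary time warp, which may depend on the realization. We prove that a map not involving the model parameters recovers $\nu$, the warp and the unwarped curve exactly, on a deterministic time scale fixed by the covariance. If the curvature has no flat direction, as on spheres, $SO(3)$ and hyperbolic spaces, the mean and the latent Gaussian path are also recovered exactly, even beyond the cut locus. Inference from warped curves then reduces, at every sample size, to inference for a Euclidean Gaussian process with known mean. For H\"older warps, we construct strongly consistent estimators from noisy discrete observations of one curve.
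\end{abstract}

\section{Introduction}

Curves on a manifold $M$ often record a motion that different subjects perform at different paces. The data then vary in amplitude, meaning where a curve goes, and in phase, meaning when it gets there. Separating the two is the registration problem \citep{marron2015}. Its basic difficulty is that a displacement along a curve can be attributed to either source.

\citet{preston2025} proposed a generative model for amplitude on $M$. They take a Gaussian process $z$ in $\R^d$ with mean $m$ and covariance $K$, roll $m$ onto $M$ to obtain a curve $\gamma$, and wrap $z-m$ around $\gamma$ with the exponential map. The result is the rolled Gaussian process $x$. They estimate $m$ and $K$ through the sample Fr\'echet mean curve, and close by leaving open the problem of inference when the curves are also warped in time.

In that problem one observes $X=x\circ h$ for an unknown homeomorphism $h$, and three unknowns depend on each other. To unwrap a curve one needs $\gamma$ and the correct times. To estimate $\gamma$ by averaging one needs the correct times. Even when both are known, the exponential map of a compact manifold is many-to-one, so a logarithm need not return $z-m$.

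We show that, for covariances of finite smoothness, all three can be resolved from one curve without averaging. The fine oscillations of $x$ carry the differential of the exponential map at $\gamma(t)$, and enough of this information survives every reparameterization.

\subsection{Related work and contributions}

Elastic methods define the registration of curves on a manifold by optimizing a warp-invariant criterion \citep{su2014,zhang2018}. Whether the generating warps are identifiable is a separate question. For real-valued curves, \citet{chakraborty2021} proved identifiability for amplitude of rank one, and gave counterexamples of rank two. For multivariate curves, \citet{carroll2023} and \citet{arribas2026} work with components that share a latent template. Wrapped Gaussian processes were considered by \citet{mallasto2018}, and minimax rates for unwarped manifold-valued curves were obtained by \citet{chang2026}. None of these works gives exact recovery from one curve.

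Closer in method is the use of quadratic variations of Gaussian paths \citep{baxter1956,istas1997}. The idea that such a variation is an intrinsic clock is classical \citep{dubins1965}. \citet{perrin1999}, \citet{anderes2008} and \citet{anderes2009} use local behaviour to estimate a smooth deterministic deformation of the domain of a stationary or isotropic scalar field from one realization. \citet{wang2026} use quadratic variation to identify the latent coordinates of diffusions observed in several regimes. Our setting differs in two ways. The warp may be as rough as the curve and depend on it, so it can create or cancel quadratic variation. Also, the quadratic variation of $x$ is itself random, and involves the unknown $\gamma$. One step of our proof adapts the principle of true roughness from \citet{hairer2013} and \citet{friz2013}.

The contributions are as follows. They concern complete real-analytic manifolds of dimension $d\ge2$ and the finitely smooth models specified by A2 and A3 in \S\ref{sec:model}.
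\begin{itemize}[leftmargin=*]
\itemsep0em
\item One arbitrarily warped curve determines its own warp on a deterministic time scale, with $m$, $K$ and the order of smoothness all unknown. In the absence of flat directions it also determines $m$ and $z$ (Theorems \ref{thm:rigid} and \ref{thm:exact}).
\item In the latter case, finite-sample inference is that of a Euclidean Gaussian process with known mean. Under the usual centring convention for warps, $m$, $K$ and all the warps are estimated on the original time scale at rate $n^{-1/2}$ (Corollary \ref{cor:inference}). No assumption on Fr\'echet means or on concentration of the data is needed.
\item The recovery is stable under vanishing uniform errors. For H\"older warps this gives strong consistency from noisy discrete observations (Theorem \ref{thm:stable} and Corollary \ref{cor:noisy}).
\item The geometric input is that a conformal transition between two exponential maps of such a manifold must be a Euclidean isometry (Lemma \ref{lem:conformal}). Conjugate points are allowed.
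\end{itemize}
Proposition \ref{prop:sharp} shows that the conditions on dimension, curvature and covariance cannot simply be deleted. Appendix \ref{app:lemmas} contains supporting lemmas and Appendix \ref{app:proofs} the proofs of the main results.

\section{Preliminaries}

Let $M$ be a complete connected Riemannian manifold of dimension $d$ with curvature tensor $R$; see \citet{docarmo1992} for background. A frame at $p$ is a linear isometry $E:\R^d\to T_pM$, and we write
\[
e_E(v)=\exp_p(Ev),\qquad v\in\R^d .
\]
The space of \emph{flat directions} at $p$ is
\[
\Ns_p=\{c\in T_pM: R(c,w)w=0\text{ for all }w\in T_pM\}.
\]
Taking a trace over $w$ shows that $\Ns_p=\{0\}$ whenever the Ricci tensor at $p$ is nondegenerate. This holds everywhere on symmetric spaces of compact or non-compact type, and on a surface wherever the Gaussian curvature is nonzero.

Fix $b\in M$ and a frame $U$ at $b$. Let $\mathcal D_b$ be the open set of $u\in\R^d$ such that $Uu$ lies strictly inside the tangent cut locus of $b$. Let $m:[0,1]\to\R^d$ be $C^1$ with $m(0)\in\mathcal D_b$. Its \emph{rolling} is the curve $\gamma$, with frames $E(t)$ at $\gamma(t)$, determined by
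\begin{equation}\label{eq:roll}
\gamma(0)=e_U(m(0)),\qquad \dot\gamma=E\dot m,\qquad \nabla_{\dot\gamma}E=0 .
\end{equation}
Here $E(0)$ is the parallel transport of $U$ along the minimal geodesic from $b$. By completeness the solution exists on $[0,1]$, and it depends continuously on $m\in C^1$. For a continuous $v:[0,1]\to\R^d$, put
\begin{equation}\label{eq:wrap}
x(t)=e_{E(t)}(v(t)).
\end{equation}
When $z\sim\mathcal{GP}(m,K)$ and $v=z-m$, this is the process $x\sim\mathcal{RGP}(m,K;b,U)$ of \citet{preston2025}.

We write $C^{k,\beta}$ for functions whose $k$th derivative is $\beta$-H\"older. If $m\in C^{k,1}$, then $E\in C^{k,1}$ by \eqref{eq:roll}. A \emph{warp} is an increasing homeomorphism of $[0,1]$, and $\Hs$ is the set of warps with the uniform metric. Increments are denoted by $\Delta_\delta f(t)=f(t+\delta)-f(t)$, taken to be zero if $t+\delta>1$, and $w^{\otimes2}=ww^\top$.

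\section{Warped rolled Gaussian process model}\label{sec:model}

The observation is
\[
X=x\circ h,\qquad x\sim\mathcal{RGP}(m,K;b,U),\qquad h\in\Hs .
\]
The warp may be random and may depend on $x$ in any way.

Write an order of smoothness $\nu>1$ as $\nu=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$. For $0<\delta\le1/2$, set
\[
\omega(\delta)=\delta^{2\alpha}\quad(\alpha<1),\qquad \omega(\delta)=\delta^2\log(1/\delta)\quad(\alpha=1).
\]
In both cases $\delta^2=o(\omega(\delta))$ and $\omega(c\delta)/\omega(\delta)\to c^{2\alpha}$ as $\delta\to0$. We assume the following for some unknown $\nu>1$.
\begin{description}
\itemsep0em
\item[A1.] $M$ is complete, connected and real-analytic, with a real-analytic metric, and $d\ge2$.
\item[A2.] $m\in C^{k,1}$ and $m(0)\in\mathcal D_b$.
\item[A3.] The process $v=z-m$ has $C^k$ paths. There is a $C^{k,1}$ curve $Q$ of positive definite matrices such that $C_\delta(s,t)=\operatorname{Cov}\{\Delta_\delta v^{(k)}(s),\Delta_\delta v^{(k)}(t)\}$ satisfies, as $\delta\to0$,
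\[
\sup_{t\le1-\delta}\|C_\delta(t,t)-\omega(\delta)Q(t)\|+\Big(\iint\|C_\delta(s,t)\|^2\dd s\dd t\Big)^{1/2}
=O\Big(\frac{\omega(\delta)}{\sqrt{\log(1/\delta)}}\Big).
\]
\end{description}
For recovery of the mean we will also use:
\begin{description}
\item[A4.] $\Ns_{\gamma(t)}=\{0\}$ for a dense set of $t\in[0,1]$.
\end{description}

Assumption A1 holds for every connected homogeneous Riemannian manifold of dimension at least two. Assumption A3 says that small increments of $v^{(k)}$ have local scale matrix $Q(t)$ and decorrelate on average. It does not require stationarity, separability or small variance.

\begin{example}\label{ex:matern}
Let $v(t)=B(t)\xi(t)+\zeta(t)$. Here $B$ is a $C^{k,1}$ curve of invertible matrices, $\xi$ has i.i.d.\ Mat\'ern coordinates of order $\nu>1$, and $\zeta$ is an independent centred Gaussian process with $C^{k,1}$ paths. Then A3 holds with $Q$ a constant multiple of $BB^\top$.

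Indeed, a coordinate of $\xi^{(k)}$ has bounded spectral density $f$, with $f(\lambda)=c|\lambda|^{-2\alpha-1}\{1+O(\lambda^{-2})\}$ at infinity. Its increments have variance $4\int\sin^2(\lambda\delta/2)f(\lambda)\dd\lambda=c'\omega(\delta)+O(\delta^2)$. By Plancherel's theorem, the squared $L^2$ norm of their covariance function is a multiple of
\[
\int\sin^4(\lambda\delta/2)f(\lambda)^2\dd\lambda=O\{\delta^{4\alpha+1}+\delta^4\log(1/\delta)\}.
\]
Finally, $\Delta_\delta v^{(k)}-B\Delta_\delta\xi^{(k)}$ has root mean square $O(\delta)$. It changes $C_\delta$ by $O\{\delta\omega(\delta)^{1/2}\}$, which A3 allows.

In particular, the cubic spline model of \citet{preston2025} is covered once an arbitrarily small independent Mat\'ern component of order $5/2$ is added.
\end{example}

A smooth deterministic change of time can be moved from $(m,K)$ into $h$ without altering $X$, so a convention for the time scale is needed. The covariance supplies one. Define the \emph{clock}
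\begin{equation}\label{eq:clock}
\tau(t)=\int_0^t\{\tr Q(s)\}^{1/(2\nu)}\dd s\Big/\int_0^1\{\tr Q(s)\}^{1/(2\nu)}\dd s .
\end{equation}
A star denotes a quantity expressed on this clock:
\[
x^*=x\circ\tau^{-1},\qquad m^*=m\circ\tau^{-1},\qquad z^*=z\circ\tau^{-1},\qquad h^*=\tau\circ h ,
\]
and $K^*$ is the covariance of $z^*$. Thus $X=x^*\circ h^*$. The clock is deterministic. If $\tr Q$ is constant, as it is for stationary $K$, then $\tau$ is the identity and the stars can be dropped.

Only the following sample path properties will be used to recover a curve.

\begin{definition}[Admissible representations]\label{def:adm}
For an integer $N\ge2$, let $\Theta_N$ be the set of $\theta=(\nu,m,v,Q)$ such that:
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item $1\le k\le N$, $\alpha\in[1/N,1-1/N]\cup\{1\}$, and $\mathcal D_b$ contains the open ball of radius $1/N$ about $m(0)$;
\item $\|m\|_{C^{k,1}}$, $\|Q\|_{C^{k,1}}$ and $\|v\|_{C^{k,1/N}}$ are at most $N$, and each $Q(t)$ is symmetric with eigenvalues at least $1/N$;
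\item for all $0<\epsilon\le1/2$ and $s\in[0,1]$,
\begin{align}
\Big\|\frac{2\alpha+1}{\epsilon\,\omega(\epsilon)}\int_0^s\!\!\int_0^\epsilon\{\Delta_\delta v^{(k)}(t)\}^{\otimes2}\dd\delta\dd t-\int_0^sQ(t)\dd t\Big\|&\le N\{\log(1/\epsilon)\}^{-1/4},\label{eq:R1}\\
\int_0^1\!\!\int_0^\epsilon|\Delta_\delta v^{(k)}(t)|^4\dd\delta\dd t&\le N\epsilon\,\omega(\epsilon)^2 .\label{eq:R2}
\end{align}
\end{enumerate}
Elements of $\Theta=\bigcup_N\Theta_N$ are called \emph{admissible}. Each determines $\gamma$, $E$, $x=x_\theta$ and $\tau$ through \eqref{eq:roll}, \eqref{eq:wrap} and \eqref{eq:clock}, and we put $z=m+v$.
\end{definition}

\begin{proposition}\label{prop:adm}
Under A2 and A3, $(\nu,m,z-m,Q)$ is almost surely admissible.
\end{proposition}

\section{Recovery for fully observed curves}

The main result is deterministic. It compares two admissible curves that differ by a warp.

\begin{theorem}[Rigidity under warping]\label{thm:rigid}
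Assume A1. Let $\theta,\tilde\theta\in\Theta$ and $h\in\Hs$ satisfy $x_\theta=x_{\tilde\theta}\circ h$. Then:
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item $\nu=\tilde\nu$ and $\tau=\tilde\tau\circ h$, and $\tilde\gamma(h(t))\in\exp_{\gamma(t)}\Ns_{\gamma(t)}$ for almost every $t$;
\item if $\gamma$ satisfies A4, then $m=\tilde m\circ h$ and $z=\tilde z\circ h$;
\item if $M=\R^l\times M_0$, where $M_0$ is a point or has no nonzero flat direction at any point, then $z=\tilde z\circ h$.
\end{enumerate}
\end{theorem}

The proof has three parts. First, a warp can only add oscillation in the tangential direction. Comparing normal oscillations therefore gives a differential equation for $h$, and this equation in turn rules out any tangential addition. Second, the relation so obtained holds along a path that is rough in every direction, which forces it to hold on an open set. It then says that the transition between the exponential maps at $\gamma(t)$ and $\tilde\gamma(h(t))$ is conformal. Third, completeness forces such a transition to be an isometry.

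\begin{theorem}[Exact recovery from one curve]\label{thm:exact}
Assume A1. There are Borel maps on $C([0,1],M)$, depending only on $(M,b,U)$, with the following property. For every $(m,K)$ satisfying A2 and A3, with probability one and simultaneously for all $h\in\Hs$, their values at $X=x\circ h$ are:
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item the order $\nu$, the registered curve $x^*$ and the warp $h^*$;
\item the mean $m^*$ and the latent path $z^*$, if A4 holds;
\item the latent path $z^*$, if $M$ is a product as in Theorem \ref{thm:rigid}(c).
\end{enumerate}
\end{theorem}

Assumption A4 is automatic on $\mathbb S^d$, $SO(3)$, $\mathbb H^d$ and the planar shape spaces $\mathbb{CP}^q$. Part (c) covers $\R^d$ and the positive definite matrices with the affine-invariant metric, which form the product of a line and a symmetric space of non-compact type.

\begin{example}
To see how one curve can locate its mean, take $M=\mathbb S^d$ and $Q=I$. The exponential map preserves oscillations along the geodesic from $\gamma(t)$ to $x(t)$, and scales those across it by $\sin|v(t)|/|v(t)|$. The local scale matrix of $x$ is thus elongated along that geodesic, by an amount that depends on its length. When $Q$ is unknown, this elongation can still be told apart from anisotropy of $Q$, because it varies as roughly as $v$ while $Q$ is smoother.
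\end{example}

Now let $X_i=x_i\circ h_i$, $i=1,\ldots,n$, where the $x_i$ are independent copies of $x$. Under A4, Theorem \ref{thm:exact} makes the following a function of the data:
\[
\hat K^*(s,t)=\frac1n\sum_{i=1}^n\{z_i^*(s)-m^*(s)\}\{z_i^*(t)-m^*(t)\}^\top .
\]
To return to the original time scale, define
\[
\hat\tau=\Big\{\frac1n\sum_{i=1}^n(h_i^*)^{-1}\Big\}^{-1},\quad \hat m=m^*\circ\hat\tau,\quad \hat K(s,t)=\hat K^*(\hat\tau(s),\hat\tau(t)),\quad \hat h_i=\hat\tau^{-1}\circ h_i^* ,
\]
where inverses are taken under composition.

\begin{corollary}[Reduction to Euclidean inference]\label{cor:inference}
Assume A1--A4.
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item Whatever the warps, $n\hat K^*$ restricted to a finite grid is exactly Wishart, with $n$ degrees of freedom and scale given by $K^*$. Moreover, $\sup_{s,t}\|\hat K^*-K^*\|=O_P(n^{-1/2})$.
\item Take any set of parameters $(m,K)$ satisfying A2--A4 with $\tr Q$ constant in $t$, any loss for $(m,K)$, and any $n$. The minimax risk from $X_1,\ldots,X_n$, with the warps as unrestricted nuisance parameters, equals the minimax risk from observing $(m,z_1,\ldots,z_n)$.
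\item If the pairs $(x_i,h_i)$ are i.i.d.\ and $\mathbb E\,h_1^{-1}(t)=t$ for all $t$, then $\|\hat m-m\|_\infty$, $\|\hat K-K\|_\infty$ and $\max_i\|\hat h_i-h_i\|_\infty$ are $O_P(n^{-1/2})$.
\end{enumerate}
\end{corollary}

The next result marks the limits of Theorem \ref{thm:exact}.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item For $M=\R$ there is a model satisfying A2 and A3 in which no Borel map recovers $x^*$ almost surely for all warps.
\item For $M=\R^d$ no Borel map recovers $m^*$ almost surely in all models satisfying A2 and A3, even without warping.
\item On every $M$ there is a rolled Gaussian process with $m=0$ and $C^1$ paths for which no Borel map recovers $x$, up to a fixed deterministic time change, almost surely for all warps.
\end{enumerate}
\end{proposition}

\section{Estimation for discretely observed curves}

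Fine oscillations are not continuous functionals of a curve in the uniform metric, so one might expect any observation error to destroy the recovery. Stability is restored by fitting the simplest admissible representation that is compatible with the data.

Fix a smooth embedding $\iota:M\to\R^q$. Give $\Theta_N$ the topology of $\R\times C^1\times C^0\times C^0$, and fix a dense sequence in each $\Theta_N\times\Hs$. Given a bounded function $\hat X:[0,1]\to\R^q$ and a tolerance $\eta>0$, call $(\theta,g)\in\Theta\times\Hs$ \emph{feasible} if
\[
\|\iota\circ x_\theta\circ g-\hat X\|_\infty<\eta .
\]
Let $\hat N$ be the least $N$ for which $\Theta_N\times\Hs$ contains a feasible pair. Feasibility is an open condition, so we may take $(\hat\theta,\hat g)$ to be the first feasible pair in the corresponding dense sequence. If no pair is feasible, use a fixed default. Let $\hat\nu,\hat x^*,\hat m^*,\hat z^*$ be the quantities determined by $\hat\theta$, and let $\hat h^*=\tau_{\hat\theta}\circ\hat g$.

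\begin{theorem}[Stability]\label{thm:stable}
Assume A1--A3. With probability one, the following holds for every $h\in\Hs$. Let $\eta_r\to0$, and suppose that $\|\hat X_r-\iota\circ x\circ h\|_\infty<\eta_r$ for all large $r$. Then the estimators computed from $(\hat X_r,\eta_r)$ satisfy
\[
\hat\nu\to\nu,\qquad \hat x^*\to x^*,\qquad \hat h^*\to h^* ,
\]
with uniform convergence for functions. Under A4, also $\hat m^*\to m^*$ and $\hat z^*\to z^*$. On a product as in Theorem \ref{thm:rigid}(c), $\hat z^*\to z^*$.
\end{theorem}

Suppose now that one curve is recorded as $Y_j=\iota(X(j/r))+\varepsilon_j$, $j=1,\ldots,r$, with i.i.d.\ centred sub-Gaussian errors. Divide $[0,1]$ into $\lfloor\sqrt r\rfloor$ equal intervals, and let $\hat X_r$ be the step function formed by averaging the $Y_j$ within each.

\begin{corollary}\label{cor:noisy}
Assume A1--A3, and that $h$ is almost surely H\"older continuous with some unknown positive exponent. With this $\hat X_r$ and $\eta_r=1/\log r$, the conclusions of Theorem \ref{thm:stable} hold almost surely as $r\to\infty$.
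\end{corollary}

\section{Discussion}

For finitely smooth covariances, arbitrary warping of a fully observed rolled Gaussian process conceals only a common choice of time scale. Curvature makes more recoverable than in flat space: a single curve cannot determine its mean in $\R^d$, but it does on a sphere. Gaussianity enters Theorems \ref{thm:exact} and \ref{thm:stable} only through Proposition \ref{prop:adm}, so they extend to any latent process with admissible paths.

There are two main limitations. The estimator establishes consistency but is not a practical algorithm, and we prove no rate in $r$. Convergence may be slow when $Q$ is only slightly smoother than the paths. Also, A3 excludes pure spline models and infinitely smooth covariances. By Proposition \ref{prop:sharp}(c), some condition on $K$ is necessary, but we do not claim that A3 is the weakest one.

\appendix

\section{Supporting lemmas}\label{app:lemmas}

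\subsection{Geometric lemmas}

Under A1 the exponential map is real-analytic. We use the Gauss lemma in the form
\begin{equation}\label{eq:gauss}
\langle De_E(v)v,De_E(v)w\rangle=v^\top w,\qquad v,w\in\R^d .
\end{equation}
It implies $|De_E(v)w|\ge|v^\top w|/|v|$ for $v\neq0$, and $\|De_E(v)\|\ge1$ for all $v$.

\begin{lemma}[Conformal transitions are isometries]\label{lem:conformal}
Assume A1. Let $E,\tilde E$ be frames at $p,\tilde p$, and let $Q,\tilde Q$ be positive definite. Let $\psi$ be an analytic map from an open ball in $\R^d$ to $\R^d$ such that $e_{\tilde E}\circ\psi=e_E$ and $D\psi\,Q\,D\psi^\top$ is at each point a positive multiple of $\tilde Q$. Then $\psi(v)=A(v-c)$ with $A$ orthogonal, and $e_{\tilde E}\circ\psi=e_E$ on all of $\R^d$. Moreover, $Ec\in\Ns_p$ and $\tilde p=\exp_p(Ec)$.
\end{lemma}

\begin{proof}
Put $f=e_E\circ Q^{1/2}$, $g=e_{\tilde E}\circ\tilde Q^{1/2}$ and $\phi=\tilde Q^{-1/2}\circ\psi\circ Q^{1/2}$. Then $\phi$ is conformal and $g\circ\phi=f$. By analyticity, this identity persists under continuation of $\phi$ to a connected open set. We first show that $\phi$ is affine.

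\emph{The case $d\ge3$.} By Liouville's theorem \citep[Chapter 8]{docarmo1992}, $\phi$ is the restriction of a similarity or of a map $v\mapsto w_0+\lambda O(v-v_0)/|v-v_0|^2$, with $O$ orthogonal and $\lambda>0$. In the second case $g\circ\phi=f$ on $\R^d\setminus\{v_0\}$, so $g(w)\to f(v_0)$ as $|w|\to\infty$. A unit-speed geodesic from $\tilde p$ would then converge to a point. This is impossible, since near that point all geodesic segments of some fixed positive length are minimizing.

\emph{The case $d=2$.} Composing $\phi$ and $g$ with a reflection if necessary, assume that $\phi$ is holomorphic. Suppose that its Taylor series at some point has a bounded disc of convergence $\Omega$. Since $D\phi$ is a multiple of a rotation, $\|Df\|=|\phi'|\,\|Dg\circ\phi\|$ on $\Omega$. The left side is bounded there, and $\|Dg\|$ is bounded away from zero by \eqref{eq:gauss}. Hence $\phi'$ is bounded, and $\phi$ extends continuously to $\overline\Omega$.

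We extend it across the boundary by polarization, as in the Schwarz reflection principle. Take $u_1\in\partial\Omega$ and $w_1=\phi(u_1)$. Since $Dg(w_1)\ne0$, there is a real-valued analytic coordinate $\chi$ near $g(w_1)=f(u_1)$ with $D(\chi\circ g)(w_1)\ne0$. Write
\[
\chi(g(w))=\mathcal G(w,\bar w),\qquad \chi(f(u))=\mathcal F(u,\bar u),
\]
with $\mathcal G$ and $\mathcal F$ holomorphic near $(w_1,\bar w_1)$ and $(u_1,\bar u_1)$. As $\chi\circ g$ is real, $\partial_1\mathcal G(w_1,\bar w_1)\ne0$. Let $\Omega_1$ be the intersection of $\Omega$ with a small disc about $u_1$. The function
\[
(u,u')\mapsto\mathcal G\big(\phi(u),\overline{\phi(\overline{u'})}\big)-\mathcal F(u,u')
\]
is holomorphic on the convex set $\{u\in\Omega_1,\ \overline{u'}\in\Omega_1\}$. It vanishes when $u'=\bar u$, and hence identically. Letting $u'\to\bar u_1$ gives $\mathcal G(\phi(u),\bar w_1)=\mathcal F(u,\bar u_1)$. Since $\mathcal G(\cdot,\bar w_1)$ is invertible near $w_1$, this extends $\phi$ holomorphically to a neighbourhood of $u_1$.

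A power series has a singular point on its circle of convergence, so we have a contradiction, and $\phi$ is entire. By symmetry its local inverse is entire too. Thus $\phi$ is an automorphism of $\mathbb C$, and is affine.

\emph{The linear part is orthogonal.} We now have $e_{\tilde E}(A(v-c))=e_E(v)$ for all $v$, with $A$ invertible. For a unit vector $u$, the curve $s\mapsto e_E(su)$ has unit speed. Applying \eqref{eq:gauss} to $e_{\tilde E}$ gives
\[
1\ge\frac{|(sAu-Ac)^\top Au|}{|sAu-Ac|}\longrightarrow|Au|\qquad(s\to\infty).
\]
So $\|A\|\le1$. By symmetry $\|A^{-1}\|\le1$, and $A$ is orthogonal.

\emph{The translation is a flat direction.} Setting $v=c$ gives $\tilde p=\exp_p(Ec)$. Let $\mathfrak g_v$ be the pullback of the metric by $e_E$ at $v$. The Gauss lemmas at $p$ and $\tilde p$ read
\[
\mathfrak g_v(v,w)=v^\top w,\qquad \mathfrak g_v(v-c,w)=(v-c)^\top w .
\]
Thus $\mathfrak g_v(c,w)=c^\top w$ for all $v,w$. Comparison with the expansion in normal coordinates,
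\[
\mathfrak g_v(c,w)=c^\top w-\tfrac13\langle R(Ec,Ev)Ev,Ew\rangle+O(|v|^3),
\]
shows that $Ec\in\Ns_p$.
\end{proof}

\begin{lemma}\label{lem:warps}
Let $x$ and $X$ be continuous curves in $M$, neither constant on any interval. Suppose that $x_r\to x$ and $x_r\circ g_r\to X$ uniformly, with $g_r\in\Hs$. Then a subsequence of $g_r$ converges uniformly to some $g\in\Hs$ with $x\circ g=X$.
\end{lemma}

\begin{proof}
By Helly's theorem, a subsequence converges pointwise to a nondecreasing $g$ with $g(0)=0$, $g(1)=1$ and $x\circ g=X$. If $g$ were constant on an interval, $X$ would be too. If $g$ jumped over an open interval at $t$, then for $s$ in that interval $g_r^{-1}(s)\to t$. This would give $x(s)=\lim x_r\circ g_r(g_r^{-1}(s))=X(t)$, making $x$ constant there. So $g\in\Hs$. Pointwise convergence of monotone functions on $[0,1]$ to a continuous limit is uniform.
\end{proof}

\subsection{Sample path lemmas}

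Fix $\nu$, and hence $k$, $\alpha$ and $\omega$. An \emph{array} on an open interval $I$ is a continuous vector-valued function $W(t,\delta)$, defined for $t\in I$ and small $\delta\ge0$. Bounds are understood locally uniformly in $t$. Put
\[
\mathcal A_\epsilon W(t)=\frac{2\alpha+1}{\epsilon\,\omega(\epsilon)}\int_0^\epsilon W(t,\delta)^{\otimes2}\dd\delta .
\]
For a continuous matrix function $G$, write $\langle W\rangle=G$ if, on every compact interval $I'\subset I$, as $\epsilon\to0$,
\begin{equation}\label{eq:bracket}
\int_{I'}\mathcal A_\epsilon W\dd t\to\int_{I'}G\dd t,\qquad \int_{I'}\int_0^\epsilon|W|^4\dd\delta\dd t=O\{\epsilon\,\omega(\epsilon)^2\}.
\end{equation}
By Jensen's inequality, $\mathcal A_\epsilon W$ is then bounded in $L^2(I')$, so it converges to $G$ weakly in $L^2(I')$. For a $C^k$ curve $f$, write $[f]=\langle\Delta f^{(k)}\rangle$. An admissible representation of order $\nu$ has $[v]=Q$ on $(0,1)$.

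\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item If $\langle W\rangle=G$ and $W'=B(t,\delta)W+O(\delta)$ with $B$ continuous, then $\langle W'\rangle=B(t,0)\,G\,B(t,0)^\top$.
\item If $\langle\Delta y\rangle=G$ and $h$ is $C^1$ with $\dot h>0$, then $\langle\Delta(y\circ h)\rangle=\dot h^{2\alpha}\,G\circ h$.
\item If $[v]=Q$, $\vartheta$ is locally $C^{k,1}$ and $F$ is smooth, then $[F(\vartheta,v)]=D_vF\,Q\,D_vF^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\delta^2=o(\omega(\delta))$, the fourth-power bound is preserved, and
\[
\mathcal A_\epsilon W'=B(t,0)\,\mathcal A_\epsilon W\,B(t,0)^\top+o(1)(1+\tr\mathcal A_\epsilon W).
\]
Now use weak convergence.

(b) By polarization, take $y$ scalar. Suppose that $0<c_1\le\dot h\le c_2$ near a compact interval. For $t$ in that interval and small $\epsilon$, the substitution $\delta'=h(t+\delta)-h(t)$ gives
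\[
\frac{c_1\omega(c_1\epsilon)}{c_2\omega(\epsilon)}\,\mathcal A_{c_1\epsilon}\Delta y(h(t))\le\mathcal A_\epsilon\Delta(y\circ h)(t)\le\frac{c_2\omega(c_2\epsilon)}{c_1\omega(\epsilon)}\,\mathcal A_{c_2\epsilon}\Delta y(h(t)).
\]
Integrate in $t$ and let $\epsilon\to0$. Then subdivide the interval so that $c_2/c_1$ is arbitrarily close to one on each piece. The same substitution gives the fourth-power bound.

(c) The $k$th derivative of $F(\vartheta,v)$ is $D_vF\,v^{(k)}$ plus a locally Lipschitz function. The coefficient $D_vF(\vartheta,v)$ is $C^1$, because $k\ge1$. Apply (a).
\end{proof}

The next lemma is the version of true roughness that we need.

\begin{lemma}\label{lem:rough}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item If $f$ is scalar and $[f]=G$, then $G=0$ almost everywhere on $\{f^{(j)}=0\}$, for each $0\le j\le k$.
\item Let $[v]=Q$ be positive definite, let $\vartheta$ be locally $C^{k,1}$, and let $F$ be real-analytic. For almost every $t$ with $F(\vartheta(t),v(t))=0$, the function $F(\vartheta(t),\cdot)$ vanishes on a neighbourhood of $v(t)$.
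\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative of a $C^1$ function vanishes at every non-isolated zero. So it suffices to treat $Z=\{f^{(k)}=0\}$. For $t\in Z$, the increment $\Delta_\delta f^{(k)}(t)$ vanishes unless $t+\delta\notin Z$. By continuity of translation in $L^1$, the set
\[
\{(t,\delta):t\in Z\cap I',\ 0\le\delta\le\epsilon,\ t+\delta\notin Z\}
\]
has measure $o(\epsilon)$. The Cauchy--Schwarz inequality and \eqref{eq:bracket} give $\int_{Z\cap I'}\mathcal A_\epsilon\Delta f^{(k)}\dd t\to0$. By weak convergence, $\int_{Z\cap I'}G\dd t=0$, and $G\ge0$.

(b) Treat each component of $F$ separately. By (a) and Lemma \ref{lem:calculus}(c), $D_vF\,Q\,D_vF^\top=0$ at almost every time at which $F=0$. Hence $D_vF=0$ at those times. Repeat the argument with each partial derivative in $v$. Outside a countable union of null sets, the whole Taylor series in $v$ vanishes.
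\end{proof}

Call $t\in(0,1)$ \emph{regular} for $\theta$ if $De_{E(t)}(v(t))$ is invertible and $\dot x(t)\ne0$.

\begin{lemma}\label{lem:regular}
Under A1, the regular times of any $\theta\in\Theta$ form an open set of full measure. In particular, $x_\theta$ is not constant on any interval.
\end{lemma}

\begin{proof}
Openness is clear. The squared Jacobian determinant of $e_E$ at $v$ is analytic in $(E,v)$ and equals one at $v=0$. For fixed $E$ it therefore vanishes on no open set. By Lemma \ref{lem:rough}(b), $De_{E(t)}(v(t))$ is invertible for almost every $t$. In a chart, Lemma \ref{lem:calculus}(c) gives
\begin{equation}\label{eq:G}
[x](t)=De_{E(t)}(v(t))\,Q(t)\,De_{E(t)}(v(t))^\top ,
\end{equation}
which is thus positive definite almost everywhere. Lemma \ref{lem:rough}(a), applied with $j=1$ to a coordinate of $x$, shows that $\{\dot x=0\}$ is null.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

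\subsection{Proof of Proposition \ref{prop:adm}}

By A3 and Kolmogorov's continuity theorem, $v^{(k)}$ is almost surely H\"older continuous. So (i) and (ii) of Definition \ref{def:adm} hold for large $N$.

Put $\Lambda=\log(1/\epsilon)$ and fix $u\in\R^d$. Let $S_\epsilon(s)$ be the quadratic form, at $u$, of the normalized double integral in \eqref{eq:R1}. Let $T_\epsilon$ be the integral in \eqref{eq:R2} divided by $\epsilon\omega(\epsilon)^2$. Since $(2\alpha+1)\int_0^\epsilon\omega=\epsilon\omega(\epsilon)\{1+O(\Lambda^{-1})\}$, A3 gives, uniformly in $s$,
\[
\mathbb E S_\epsilon(s)=\int_0^su^\top Qu\dd t+O(\Lambda^{-1/2}),\qquad \mathbb ET_\epsilon=O(1).
\]
By Wick's formula, squared increments at $t$ and $t'$ have covariance $O(\|C_\delta(t,t')\|^2)$, and fourth powers have covariance $O(\omega(\delta)^2\|C_\delta(t,t')\|^2)$. Integrate in $(t,t')$ using A3, and then apply Minkowski's inequality in $\delta$. This shows that $S_\epsilon(s)$ and $T_\epsilon$ have standard deviations $O(\Lambda^{-1/2})$.

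On the $L^2$ closure of the Gaussian polynomials of degree at most four, the $L^{24}$ norm is bounded by a constant times the $L^2$ norm \citep[Chapter 5]{janson1997}. Take $\epsilon_j=\exp(-\sqrt j)$. By Markov's inequality, each of $T_{\epsilon_j}$ and $S_{\epsilon_j}(i/j)$, $0\le i\le j$, differs from its mean by more than $j^{-1/8}$ with probability $O(j^{-3})$. By the Borel--Cantelli lemma, almost surely this occurs for only finitely many $j$.

Before normalization, the integrals are monotone in $s$ and $\epsilon$. The normalizing factors at $\epsilon_j$ and $\epsilon_{j+1}$ have ratio $1+O(j^{-1/2})$, and $j^{-1/8}=\{\log(1/\epsilon_j)\}^{-1/4}$. Hence, almost surely,
\[
\sup_s\Big|S_\epsilon(s)-\int_0^su^\top Qu\dd t\Big|=O(\Lambda^{-1/4}),\qquad T_\epsilon=O(1)\qquad(\epsilon\to0).
\]
Both quantities are bounded for $\epsilon$ away from zero. Polarization over finitely many $u$ gives (iii) for a finite random $N$. \qed

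\subsection{Proof of Theorem \ref{thm:rigid}}

Write $x=x_\theta$ and $\tilde x=x_{\tilde\theta}$.

\emph{Step 1: regularity of the warp.} The arc length functions of $x$ and $\tilde x$ satisfy $s=\tilde s\circ h$. By Lemma \ref{lem:regular}, each is $C^1$ with derivative positive almost everywhere, and so has an absolutely continuous inverse. Therefore $h=\tilde s^{-1}\circ s$ and $h^{-1}$ are absolutely continuous. It follows that
\[
\mathcal O=\{t:t\text{ is regular for }\theta\text{ and }h(t)\text{ is regular for }\tilde\theta\}
\]
is open and has full measure. To prove $\nu=\tilde\nu$ we may assume $\nu\le\tilde\nu$. Both arc length functions are $C^k$ near regular times, so on $\mathcal O$ the warp is $C^k$ with $\dot h>0$.

In Steps 2--4 we work near a fixed $t_0\in\mathcal O$, in an analytic chart about $x(t_0)$. All brackets are of order $\nu$. Put $G=[x]$ and $\tilde G=[\tilde x]\circ h$. By \eqref{eq:G}, $G$ is positive definite and $C^k$. If $\tilde\nu=\nu$, so is $\tilde G$. If $\tilde\nu>\nu$, then $\tilde G=0$, because either $\tilde x^{(k)}$ is $C^1$, or $\tilde k=k$ and $\tilde\omega=o(\omega)$.

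\emph{Step 2: normal oscillations.} Let $y=\tilde x^{(k)}\circ h$. We claim that
\begin{equation}\label{eq:incr}
\Delta_\delta x^{(k)}(t)=\dot h(t+\delta)^k\,\Delta_\delta y(t)+\frac{\dot x(t)}{\dot h(t)}\,\Delta_\delta h^{(k)}(t)+O(\delta).
\end{equation}
For $k=1$ this follows, without remainder, from $\dot x=\dot hy$. For $k\ge2$, the chain rule expresses $x^{(k)}$ as $\dot h^ky+(\dot x/\dot h)h^{(k)}$ plus a $C^1$ function, and both coefficients are $C^1$.

Since $d\ge2$, there is a constant antisymmetric matrix $J$ such that $a(t)=J\dot x(t)$ is nonzero near $t_0$. As $a^\top\dot x=0$, multiplying \eqref{eq:incr} by $a(t)^\top$ removes the term in $h^{(k)}$. Lemma \ref{lem:calculus}(a,b) then gives
\begin{equation}\label{eq:normal}
a^\top Ga=\dot h^{2\nu}\,a^\top\tilde Ga .
\end{equation}
The left side is positive, so $\tilde G\ne0$. Hence $\tilde\nu=\nu$.

\emph{Step 3: tangential oscillations.} By \eqref{eq:normal}, $\dot h=\Phi(G,\tilde G,\dot x)$ for the smooth function
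\[
\Phi(G,\tilde G,w)=\Big\{\frac{(Jw)^\top G(Jw)}{(Jw)^\top\tilde G(Jw)}\Big\}^{1/(2\nu)} .
\]
Let $\ell(t)$ be the gradient of $\log\Phi$ in its last argument, evaluated along the curve. Explicitly,
\begin{equation}\label{eq:ell}
\nu\,\ell^\top w=\frac{a^\top GJw}{a^\top Ga}-\frac{a^\top\tilde GJw}{a^\top\tilde Ga},\qquad w\in\R^d .
\end{equation}
Since $G$ and $\tilde G$ are $C^k$, we have
\[
\Delta_\delta h^{(k)}(t)=\dot h(t)\,\ell(t,\delta)^\top\Delta_\delta x^{(k)}(t)+O(\delta),
\]
with $\ell(t,\delta)$ continuous and $\ell(t,0)=\ell(t)$. For $k=1$ this is the integral form of the mean value theorem. For $k\ge2$, differentiating $\dot h=\Phi(G,\tilde G,\dot x)$ a further $k-1$ times shows that $h^{(k)}-\dot h\,\ell^\top x^{(k)}$ is $C^1$, and $\dot h\ell$ is also $C^1$.

Substitute this into \eqref{eq:incr}, move the resulting term to the left, and apply Lemma \ref{lem:calculus}(a,b). We obtain
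\begin{equation}\label{eq:shear}
SGS^\top=\dot h^{2\nu}\tilde G,\qquad S=I-\dot x\,\ell^\top .
\end{equation}
Now $S^\top a=a$, and antisymmetry of $J$ gives $S^\top Jw=Jw+(a^\top w)\ell$. Eliminating $\tilde G$ from \eqref{eq:ell} by \eqref{eq:shear} yields
\[
\nu\,\ell^\top w=-\frac{(a^\top G\ell)(a^\top w)}{a^\top Ga}.
\]
With $w=G\ell$ this reads $\nu\,\ell^\top G\ell=-(a^\top G\ell)^2/(a^\top Ga)\le0$. Hence $\ell=0$, and
\begin{equation}\label{eq:full}
G=\dot h^{2\nu}\tilde G .
\end{equation}
In particular, $\dot h=(\tr G/\tr\tilde G)^{1/(2\nu)}$ is $C^k$. So $h$ is $C^{k+1}$ near $t_0$.

\emph{Step 4: from the path to an open set.} By the implicit function theorem, there is an analytic map $\psi(E,\tilde E,v)$, defined near $(E(t_0),\tilde E(h(t_0)),v(t_0))$, such that
\[
e_{\tilde E}(\psi(E,\tilde E,v))=e_E(v),\qquad \tilde v(h(t))=\psi(E(t),\tilde E(h(t)),v(t))\quad\text{for $t$ near }t_0 .
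\]
Its differential $L=D_v\psi$ is invertible there. By \eqref{eq:G} and \eqref{eq:full}, along the curve,
\begin{equation}\label{eq:LQL}
L\,Q(t)\,L^\top=\dot h(t)^{2\nu}\,\tilde Q(h(t)).
\end{equation}
Consider the analytic function
\[
F(E,\tilde E,Q,\tilde Q;v)=(\tr\tilde Q)\,LQL^\top-\tr(LQL^\top)\,\tilde Q .
\]
It vanishes at $(\vartheta(t);v(t))$, where $\vartheta=(E,\tilde E\circ h,Q,\tilde Q\circ h)$. By Step 3, $\vartheta$ is locally $C^{k,1}$. Lemma \ref{lem:rough}(b) shows that, for almost every $t$ near $t_0$, $F(\vartheta(t);\cdot)$ vanishes on a ball about $v(t)$. Lemma \ref{lem:conformal} applies on that ball.

Countably many such intervals cover $\mathcal O$. So, for almost every $t\in[0,1]$, there are an orthogonal $A_t$ and a vector $c_t$ with $E(t)c_t\in\Ns_{\gamma(t)}$ such that
\begin{equation}\label{eq:affine}
e_{\tilde E(h(t))}(A_t(w-c_t))=e_{E(t)}(w)\quad(w\in\R^d),\qquad \tilde v(h(t))=A_t\{v(t)-c_t\},
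\end{equation}
and \eqref{eq:LQL} holds with $L=A_t$.

\emph{Step 5: conclusions.} Taking traces in \eqref{eq:LQL} gives
\[
(\tr Q)^{1/(2\nu)}=\dot h\,(\tr\tilde Q\circ h)^{1/(2\nu)}\quad\text{almost everywhere}.
\]
Since $h$ is absolutely continuous, integration gives $\tau=\tilde\tau\circ h$. Setting $w=c_t$ in \eqref{eq:affine} completes (a).

For (b), the set of $t$ with $\Ns_{\gamma(t)}=\{0\}$ is open, by compactness of the unit sphere, and is dense by A4. At almost every such $t$ we have $c_t=0$. The value and derivative of the first identity in \eqref{eq:affine} at $w=0$ give $\tilde\gamma(h(t))=\gamma(t)$ and $\tilde E(h(t))A_t=E(t)$. Thus
\begin{equation}\label{eq:same}
\tilde\gamma\circ h=\gamma,\qquad(\tilde E\tilde v)\circ h=Ev
\end{equation}
on a dense set, and by continuity everywhere. Since $e_U$ is injective on $\mathcal D_b$, we get $\tilde m(0)=m(0)$ and $\tilde E(0)=E(0)$. The frames $\tilde E\circ h$ and $E$ are absolutely continuous and parallel along $\gamma$, so they coincide. Now \eqref{eq:roll} gives $\tilde m\circ h=m$, and \eqref{eq:same} gives $\tilde v\circ h=v$.

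For (c), the flat directions are those of the factor $\R^l$. The value and derivative of the first identity in \eqref{eq:affine} at $w=c_t$ show that \eqref{eq:same} holds for the $M_0$ components. Rolling acts on each factor separately, so as in (b) the $M_0$ components of $Uz$ and $U\tilde z\circ h$ agree. The Euclidean component of $Uz$ is that of $x$ minus that of $b$, so these components agree too. \qed

\subsection{Proofs of Theorems \ref{thm:stable} and \ref{thm:exact}}

The sets $\Theta_N$ increase with $N$, and each is compact. Indeed, along a subsequence $k$ is fixed, and $\alpha$ either equals one or converges in $[1/N,1-1/N]$. The Arzel\`a--Ascoli theorem gives a further subsequence along which $m$, $v$ and $Q$ converge in $C^k$, and every condition in Definition \ref{def:adm} passes to the limit. The quantities $x_\theta$, $\tau$, $x^*$, $m^*$ and $z^*$ are continuous in $\theta\in\Theta_N$ for the uniform metric.

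By Proposition \ref{prop:adm}, almost surely the true representation $\theta$ lies in some $\Theta_{N_0}$. This event does not involve $h$. For large $r$ the pair $(\theta,h)$ is feasible, so $\hat N\le N_0$ and $\hat\theta\in\Theta_{N_0}$. Also,
\[
\|\iota\circ x_{\hat\theta}\circ\hat g-\iota\circ X\|_\infty<2\eta_r .
\]
All these curves lie in one compact subset of $M$, so $x_{\hat\theta}\circ\hat g\to X$ uniformly in $M$.

Every subsequence has a further subsequence along which $\hat\theta\to\tilde\theta\in\Theta_{N_0}$. By Lemmas \ref{lem:regular} and \ref{lem:warps}, we may also assume that $\hat g\to g\in\Hs$ uniformly, with $x_{\tilde\theta}\circ g=x_\theta\circ h$. Apply Theorem \ref{thm:rigid} to the warp $g\circ h^{-1}$. It gives
\[
\tilde\nu=\nu,\qquad\tilde\tau\circ g=\tau\circ h,\qquad\tilde x^*=x^* .
\]
It also gives $\tilde m^*=m^*$ and $\tilde z^*=z^*$ under A4, and $\tilde z^*=z^*$ in the product case. These limits do not depend on the subsequence, which proves Theorem \ref{thm:stable}.

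For Theorem \ref{thm:exact}, take $\hat X_r=\iota\circ X$ and $\eta_r=1/r$. Each estimator is a Borel function of $X$, since it is selected by countably many open conditions. Define the required maps as their limits where these exist, and as constants elsewhere. \qed

\subsection{Proofs of Corollaries \ref{cor:inference} and \ref{cor:noisy}}

The curves $v_i^*=z_i^*-m^*$ are i.i.d.\ centred Gaussian processes with covariance $K^*$, which gives the Wishart law. They have $C^1$ paths, so their Sobolev $H^1$ norms have finite fourth moments. Hence $\hat K^*-K^*$ has mean square $O(1/n)$ in the Hilbert space $H^1\otimes H^1$. This space embeds continuously in the continuous functions on $[0,1]^2$, which proves part (a) of Corollary \ref{cor:inference}.

In part (b) the clock is the identity. By Theorem \ref{thm:exact}, any rule based on $(m,z_1,\ldots,z_n)$ can be computed from the warped data, with the same risk. Conversely, $(m,z_1,\ldots,z_n)$ determines the data when all warps are the identity.

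For part (c), $(h_i^*)^{-1}=h_i^{-1}\circ\tau^{-1}$ has mean $\tau^{-1}$. It is also the conditional distribution function of $h_i^*(u_i)$ given $h_i^*$, for independent uniform variables $u_i$. Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, applied to the variables $h_i^*(u_i)$, give
\[
\mathbb E\|\hat\tau^{-1}-\tau^{-1}\|_\infty=O(n^{-1/2}).
\]
This uniform distance bounds every $\|\hat h_i-h_i\|_\infty$. Since $\tau$ is Lipschitz, $\|\hat\tau-\tau\|_\infty=O_P(n^{-1/2})$ as well. The remaining claims follow from (a) and the Lipschitz continuity of $m^*$ and $K^*$.

For Corollary \ref{cor:noisy}, $\iota\circ X$ is $\beta$-H\"older whenever $h$ is. A sub-Gaussian union bound and the Borel--Cantelli lemma give, almost surely,
\[
\|\hat X_r-\iota\circ X\|_\infty=O\big(r^{-\beta/2}+r^{-1/4}\sqrt{\log r}\big)=o(1/\log r).
\]
Theorem \ref{thm:stable} applies. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

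(a) Take a Mat\'ern covariance of order $\nu>1$ and $m(t)=ct$, so that $x^*=x$. For large $c$, the path $x$ is strictly increasing with positive probability. On that event, some warp turns $x$ into the linear interpolation of $x(0)$ and $x(1)$. A recovery map would then express $x(1/2)$ as a Borel function of these two values with positive probability. But its conditional law given them is a nondegenerate Gaussian.

(b) For a Mat\'ern covariance of order $\nu>1$ and $u\neq0$, the means $0$ and $K(\cdot,0)u$ both satisfy A2. They give equivalent laws by the Cameron--Martin theorem, so no Borel map distinguishes them almost surely.

(c) Let $\phi_s$ be the flow on $[0,1]$ of the vector field $\beta(t)=t^2(1-t)^2$. Along the flow, $1/\{t(1-t)\}$ changes at rate at most one in absolute value. Hence $\dot\phi_j=(\beta\circ\phi_j)/\beta\le(1+|j|)^2$ for $j\in\mathbb Z$. With independent $\xi_j\sim N_d(0,I)$, put
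\[
v(t)=\sum_{j\in\mathbb Z}c_j\xi_j\{1+\phi_j(t)\},\qquad c_j=(1+|j|)^{-4},\qquad x=e_U\circ v .
\]
The series converges almost surely in $C^1$. Composition with $\phi_1$ shifts the coefficients, and $\sum_j(c_{j-1}/c_j-1)^2<\infty$. By Kakutani's theorem on product measures, $x$ and $x\circ\phi_1$ have equivalent laws.

Suppose that a Borel map $\mathcal R$ and a fixed $g\in\Hs$ satisfy $\mathcal R(x)=\mathcal R(x\circ\phi_1)=x\circ g$ almost surely. By equivalence, also $\mathcal R(x\circ\phi_1)=x\circ\phi_1\circ g$, so $x=x\circ\phi_1$ almost surely. Since $\phi_j(t)\to1$ as $j\to\infty$ for every $t>0$, the path $x$ is constant. But $v(1)=2v(0)$, so $x(0)\ne x(1)$ whenever $v(0)$ is small and nonzero. This event has positive probability, a contradiction. \qed

\end{document}
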